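# A Short Proof that the Electric Vehicle Charging Cost Algorithm Is Exact for Totally Ordered Time Periods

Claude

*Autonomous unpublished manuscript*

## Abstract

González-Rodríguez, Froger, Jabali and Naoum-Sawaya (2024) give an algorithm that approximates the minimum cost of charging an electric vehicle (EV) to each target level, for a concave piecewise linear charging function and a stepwise energy price. They prove that it is exact when a certain precedence relation totally orders the price periods. We give a shorter proof of this result at full strength. The order makes the optimal schedule unique, and uniqueness forces every choice of the algorithm, so no marginal cost has to be computed.

We also show that the algorithm as written can take exponentially many iterations, and that changing one line restores the stated polynomial bound without changing the output. For pairwise distinct positive prices, we identify the tariffs for which the algorithm is exact under all admissible charging functions and period lengths. Finally, we include a direct proof that, for a convex charging cost function, the zones of a ring can be taken equal.

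**Keywords:** Electric Vehicles, Charge Scheduling, Time-of-use Tariffs, Greedy Algorithms

## 1 Introduction

A vehicle parked at a depot overnight buys energy at a price that varies with the hour, and its battery charges more slowly as it fills. These two effects interact. Charging early makes the battery slower in every later period, including the cheap ones, so the least expensive way of reaching a given state of charge (SoC) is not obvious.

González-Rodríguez et al. (2024), hereafter GFJN, meet this question in their continuous approximation model for sizing an EV fleet. The model takes as input the *charging cost function* $c$, which maps a target SoC to its minimum cost. Their Algorithm 1 builds an approximation $\hat c$ by repeatedly extending one schedule in the locally cheapest way. GFJN label none of their results a theorem. We take as their main result the guarantee announced in their abstract, Proposition 3.6: *if the precedence relation $\prec$ on the price periods is a strict total order, then $\hat c=c$.* All result numbers attributed to GFJN refer to the authors' manuscript.

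We prove this statement in Proposition 4.1. The argument of GFJN starts from an explicit formula for the cost of an extension, rewrites it with right derivatives, deduces a proportionality lemma, and computes the slope of $\hat c$. Ours uses none of these formulas. Under the hypothesis, each target has exactly one optimal schedule. A small extension in the correct period is therefore strictly cheaper than one in any other period, and the algorithm has to select it.

Section 2 discusses earlier work. Section 3 defines the problem and the algorithm, and settles termination. The main proof is in Section 4.1. The rest of Section 4 contains complements on tariffs and on zone shapes, which the main proof does not use. Section 5 concludes.

## 2 Literature review

Two lines of work are relevant: the scheduling of EV charging, which supplies the problem, and marginal allocation, which supplies the type of algorithm.

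### 2.1 Charge scheduling under time-of-use tariffs

Montoya et al. (2017) use concave piecewise linear charging functions in vehicle routing, and Pelletier et al. (2018) combine such functions with time-varying prices at a depot. Klein and Schiffer (2023) develop an exact labeling algorithm for a richer charge scheduling problem. GFJN point out that a similar labeling algorithm computes $c$, but this does not tell us when their own algorithm is exact.

The only earlier proof of that guarantee known to us is the one in GFJN, and we retain two of its ideas. The first is that optimal schedules fill the periods in the order $\prec$. The second is that cost varies linearly within an iteration, which is their Lemma 3.1 and our observation (2). Our contribution is to connect the two through uniqueness, which makes the intervening calculations unnecessary. The exchange argument in Section 4.2 extends their Propositions 3.1 and 3.2.

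### 2.2 Marginal allocation

Adding resource wherever it is cheapest at the margin is a classical method (Fox, 1966). Federgruen and Groenevelt (1986) prove it optimal for maximizing weakly concave objectives over polymatroids, and Yüceer (1999) treats non-separable objectives under discrete convexity assumptions. The principle that such a method can follow a nested family of optimal solutions belongs to this tradition. We invoke none of these results, since the cost of a charging schedule is in general neither convex nor concave.

## 3 Problem Description

### 3.1 Assumptions

We work in the setting of GFJN. The vehicle starts with SoC $r^{\min}\in[0,1)$, and after a total charging time $t$ its SoC is $S(t)$. The function $S:[0,a_B]\to[r^{\min},1]$ is continuous, strictly increasing, concave and onto. It is affine between consecutive breakpoints $0=a_0<a_1<\dots<a_B$.

The charging interval consists of periods $1,\dots,P$ in chronological order. Period $p$ has length $\Delta_p>0$ and price $\Gamma_p>0$. A full charge is possible, that is, $\sum_p\Delta_p\ge a_B$.

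For a vector $\omega\ge0$ of charging times, put $t_0=0$ and $t_p=\omega_1+\dots+\omega_p$. Whenever $t_P\le a_B$, define

$$
F(\omega)=\kappa\sum_{p=1}^{P}\Gamma_p\bigl(S(t_p)-S(t_{p-1})\bigr),\tag{1}
$$

where $\kappa>0$ is the battery capacity ($\tau R$ in GFJN). Such a vector is a *schedule* if also $\omega_p\le\Delta_p$ for all $p$. Period $p$ is *used* if $\omega_p>0$ and *full* if $\omega_p=\Delta_p$.

The value $c(r)$ is the minimum of $F$ over schedules with $S(t_P)=r$. This minimum is attained, by compactness. As $S$ is strictly increasing, fixing the target $r$ is the same as fixing the total time $t_P$. We call a schedule *optimal* if it minimizes $F$ among the schedules with its total time.

**Definition 3.1.** *For $p\ne q$, we write $p\prec q$ if $p$ is full in every optimal schedule that uses $q$.*

This is Definition 3.1 of GFJN, whose three cases together exclude exactly the situation in which $q$ is used and $p$ is not full.

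### 3.2 The algorithm

Let $e_p$ be the $p$-th unit vector, and let $\phi_p(\mu)=F(\omega+\mu e_p)-F(\omega)$ be the cost of extending the current schedule by $\mu$ in period $p$. The inner loops of the pseudocode in GFJN add up this difference term by term, so their algorithm can be written as follows.

> **Algorithm 1.** Set $\omega=0$ and record the point $(r^{\min},0)$. While $t_P<a_B$:
>
> 1. For each period $k$, let $d_k=\min\{a_b-t_k: a_b>t_k\}$. Let $\varepsilon=\min_k d_k$.
> 2. Among the periods that are not full, select $p^\star$ minimizing $\phi_p(\varepsilon)$.
> 3. Increase $\omega_{p^\star}$ by $\min\{\Delta_{p^\star}-\omega_{p^\star},\,\varepsilon\}$.
> 4. Record the point $(S(t_P),F(\omega))$.
>
> Return the piecewise linear function $\hat c$ through the recorded points.

Ties in Step 2 go to the lowest index. No tie arises under the hypothesis of the main result. By the choice of $\varepsilon$, no interval $(t_k,t_k+\varepsilon)$ contains a breakpoint. Hence

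$$
\text{for } 0\le\mu\le\varepsilon,\quad S(t_P+\mu)\text{ is affine in }\mu\text{ and each }\phi_p(\mu)\text{ is linear in }\mu.\tag{2}
$$

Proposition 3.5 of GFJN bounds the number of iterations by $P+PB$. That count presumes that each iteration fills a period or brings some $t_k$ to a breakpoint. This can fail, because the minimum in Step 1 may be attained at a $t_k$ that does not move.

**Example 3.1.** *Let $P=B=2$, $a_1=1$, $a_2=2$ and $\Gamma_1<\Gamma_2$. Let $\Delta_1=1-1/N$ and $\Delta_2=2$, for an integer $N\ge2$. The first iteration fills period 1. From then on $\varepsilon\le d_1=1/N$, so at least $N+1$ further iterations are needed. The instance takes only $O(\log N)$ bits to describe.*

We therefore prove termination afresh, together with a repair.

**Proposition 3.1.** *Algorithm 1 terminates. If $\varepsilon$ is replaced in Step 3 by $\min_{k\ge p^\star}d_k$, it returns the same function after at most $P+PB$ iterations and $O(P^3B\log(B+1))$ arithmetic operations.*

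*Proof.* Call an *event* the filling of a period or the arrival of some $t_k$ at a breakpoint. No variable $\omega_p$ or $t_k$ ever decreases, so there are at most $P+PB$ events. The ratios $\phi_p(\varepsilon)/\varepsilon$ depend only on which intervals $[a_{b-1},a_b)$ contain $t_1,\dots,t_P$. Thus $p^\star$ does not change between events.

Charging in $p^\star$ moves only the $t_k$ with $k\ge p^\star$. The next event therefore comes after an additional time $\min\{\Delta_{p^\star}-\omega_{p^\star},\min_{k\ge p^\star}d_k\}$. The modified algorithm covers this stretch in one step. The original covers it in finitely many, since all its steps but the last have the same positive length $\min_{k<p^\star}d_k$. Both $S(t_P)$ and $F$ are affine along the stretch, so the two outputs agree. Each iteration needs $O(P)$ evaluations of $F$, each costing $O(P\log(B+1))$. □

## 4 Analysis

### 4.1 Exactness of Algorithm 1

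The hypothesis below holds whenever $\prec$ is a strict total order, so the statement contains Proposition 3.6 of GFJN.

**Proposition 4.1 (main result).** *Suppose that the periods can be listed as $q_1,\dots,q_P$ with $q_i\prec q_j$ whenever $i<j$. Then $\hat c=c$ on $[r^{\min},1]$.*

*Proof.* Call a schedule *ordered* if it uses a period only when all periods listed before it are full. Each total time has exactly one ordered schedule, obtained by filling the periods in list order. Each total time also has an optimal schedule, and by hypothesis every optimal schedule is ordered. Hence *an ordered schedule is strictly cheaper than every other schedule with the same total time.*

The initial schedule is ordered. Suppose that an iteration starts from an ordered schedule $\omega$. Let $q$ be the first period in the list that is not full, and let $p$ be any other period that is not full. For small $\mu>0$, the vectors $\omega+\mu e_q$ and $\omega+\mu e_p$ are distinct schedules with the same total time, and the first is ordered. Therefore $\phi_q(\mu)<\phi_p(\mu)$, and (2) gives $\phi_q(\varepsilon)<\phi_p(\varepsilon)$. The algorithm thus selects $q$, and every schedule along its step is ordered.

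By induction, every schedule along every step is optimal. By (2), the point $(S(t_P),F(\omega))$ moves along a straight segment during each step. So the segments joining consecutive recorded points lie on the graph of $c$. The algorithm ends with $S(t_P)=1$, and hence these segments form the whole graph. □

The proof uses neither the concavity of $S$ nor any property of the prices beyond the hypothesis.

### 4.2 Tariffs that guarantee exactness

The hypothesis of Proposition 4.1 can often be read from the prices. The next statement contains Propositions 3.1 and 3.2 of GFJN, which compare periods at distance one or two.

**Proposition 4.2.** *Let $\Gamma_p<\Gamma_q$, and suppose that no period $k$ satisfies $p<k<q$ and $\Gamma_k<\Gamma_p$. Then $p\prec q$.*

*Proof.* Suppose that some optimal schedule uses $q$ while $p$ is not full. We may assume that $\Gamma_k\le\Gamma_p$ for every used period $k$ strictly between $p$ and $q$. Otherwise, replace $q$ by the offending period closest to $p$, which preserves all the assumptions.

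Move a small amount of charging time from $q$ to $p$, and let $\delta_k$ be the change in the SoC gained during period $k$. The final SoC is unchanged, so $\sum_k\delta_k=0$ and the cost changes by

$$
\kappa\sum_k(\Gamma_k-\Gamma_p)\,\delta_k .
$$

Only $q$ and the used periods strictly between $p$ and $q$ contribute to this sum. The term of $q$ is negative, because the interval $[t_{q-1},t_q]$ shrinks.

Let $k$ be a used period in between. If $p<q$, the assumptions give $\Gamma_k=\Gamma_p$, and its term vanishes. If $q<p$, the interval $[t_{k-1},t_k]$ shifts to the left, so $\delta_k\ge0$ by concavity and its term is at most zero. The cost therefore decreases, which contradicts optimality. □

**Proposition 4.3.** *Fix pairwise distinct positive prices $\Gamma_1,\dots,\Gamma_P$. Algorithm 1 is exact for all charging functions and period lengths allowed in Section 3.1 if and only if there are no periods $p<k<q$ with $\Gamma_k<\Gamma_p<\Gamma_q$.*

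*Proof.* If there is no such triple, Proposition 4.2 gives $p\prec q$ whenever $\Gamma_p<\Gamma_q$. Proposition 4.1 then applies to the periods listed by increasing price. If there is such a triple, Appendix A constructs an instance with $\hat c(1)>c(1)$. □

With three periods, exactness is thus guaranteed for five of the six price orders. The exception is $\Gamma_2<\Gamma_1<\Gamma_3$.

### 4.3 Equal zones when $c$ is convex

For completeness, we also prove the structural result of GFJN on the fleet sizing model, their Proposition 4.2. The averaging idea is theirs. Applying it to the charge levels as well as the widths lets us avoid their assumption that vehicles are much more expensive than energy.

Their model CA-EVS divides a disk into rings, and each ring into zones. Fix the radii and the binary variables, and consider one ring. Zone $j$ has half-width $w_j$ (half-angle, in the inner ring), receives a fraction $r_j$ of the vehicle range $R$, and is open if $y_j=1$. After eliminating the auxiliary variables that encode $c$, the variables $w_j$ and $r_j$ enter the objective only through $\sum_j c(r^{\min}+r_j)$. They enter the constraints only through

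$$
Rr_j\ge\alpha y_j+\beta w_j^2,\qquad 0\le r_j\le\min\{y_j,\,1-r^{\min}\},\qquad w_j\ge0,\qquad \sum_jw_j=D,\tag{3}
$$

where $\alpha,\beta,D\ge0$ do not depend on $j$.

**Proposition 4.4.** *If $c$ is convex, every feasible solution of CA-EVS can be replaced, at no greater cost, by one in which the non-zero widths within each ring are equal. In particular, this applies to an optimal solution.*

*Proof.* In each ring, let $J=\{j:w_j>0\}$. If $\beta=0$, replace the $w_j$ with $j\in J$ by their mean and change nothing else. If $\beta>0$, then (3) forces $y_j=1$ on $J$, and we replace the pairs $(w_j,r_j)$ with $j\in J$ by their mean. The sum of the widths is preserved. The other constraints in (3) are convex and identical across $J$, so they still hold. The cost does not increase, by Jensen's inequality. □

## 5 Conclusions and future work

When the periods are totally ordered by $\prec$, the exactness of Algorithm 1 follows from the uniqueness of optimal schedules and the linearity of each step. A change to the step length makes the algorithm polynomial, and for distinct prices one forbidden pattern decides whether it is exact on all instances. It would be useful to extend this characterization to tariffs with repeated prices, and to determine the complexity of computing $c$ for arbitrary tariffs.

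## A An instance where $\hat c$ differs from $c$

Let $p<k<q$ satisfy $\Gamma_k<\Gamma_p<\Gamma_q$. Choose $M>1$ and then $X>2$ so large that

$$
M(\Gamma_p-\Gamma_k)>\Gamma_q-\Gamma_k\qquad\text{and}\qquad\Gamma_q(X-2)>\Gamma_p(M+X-1).
$$

Let $S$ have slope $M\rho$ on $[0,1]$ and slope $\rho$ on $[1,X]$, where $\rho=(1-r^{\min})/(M+X-1)$. Set $\Delta_k=1$ and $\Delta_p=\Delta_q=X$. Give the remaining periods, if any, positive lengths whose sum is less than 1.

We claim that Algorithm 1 never selects $p$. Suppose that $\omega_p=0$ at the start of an iteration, so that $t_i<1$ for every $i<k$. For $j>p$, equation (1) gives

$$
\phi_p(\varepsilon)-\phi_j(\varepsilon)=\kappa\sum_{i=p}^{j-1}(\Gamma_i-\Gamma_{i+1})\bigl(S(t_i+\varepsilon)-S(t_i)\bigr).
$$

- If $k$ is not full, take $j=k$. The difference equals $\kappa\varepsilon M\rho(\Gamma_p-\Gamma_k)>0$.
- If $k$ is full, then $t_i\ge1$ for every $i\ge k$, and $q$ is not full because $t_P<X$. Take $j=q$. The difference equals $\kappa\varepsilon\rho\bigl(M(\Gamma_p-\Gamma_k)-(\Gamma_q-\Gamma_k)\bigr)>0$.

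In both cases an available period is strictly cheaper than $p$, which proves the claim.

The final schedule therefore has $\omega_q>X-2$. On the other hand, charging entirely in period $p$ is feasible. Hence

$$
\hat c(1)\ge\kappa\rho\,\Gamma_q(X-2)>\kappa\rho\,\Gamma_p(M+X-1)=F(Xe_p)\ge c(1).\qquad\square
$$
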